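\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{scheme}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\tilde f}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\CL}{\mathcal C_L}
\newcommand{\GL}{\mathcal G_L}
\newcommand{\GM}{\mathcal G_M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Inner Loops versus Batches in Stochastic Convex Programs:\\
Lower Bounds for Convex Integrands and\\ Nearly Tight Rates under Isotropic Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
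\maketitle

\begin{abstract}
We study dimension-free rates for the unconstrained minimization of an
expectation-valued convex function with a minimizer of norm at most $D$.
There are $P$ processors and $K$ synchronization rounds. Each processor makes
$N$ adaptive queries per round, and every query uses a fresh sample. We ask
whether these queries are better spent on a batch or on an inner loop. Let
$\nu$ be the noise level, $s=\nu/\sqrt N$, and $B=PNK$.
(I) {\bf Convex integrands.} For convex $L$-smooth integrands, every algorithm
has worst-case error
$\Omega(\min\{LD^2/K^2,sD/K\}+\min\{LD^2,\nu D/\sqrt B\})$.
This holds even when the noise is additive and Gaussian. Accelerated batch
schemes are therefore minimax optimal, up to a constant, whenever
$N\le(\nu K/(LD))^2$. The earlier optimality result for these schemes uses an
oracle that does not arise from convex smooth integrands.
(II) {\bf Isotropic Gaussian noise.} For additive isotropic Gaussian noise and
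$\nu\sqrt N\ge LD$, this lower bound is the minimax rate up to a factor
$\mathcal O(\log(2NK))$. It is smaller than the minimax rate for general
unbiased oracles by as much as $\sqrt K$. For nonsmooth problems whose
subgradients have second moment at most $M^2$ before such noise is added, the
minimax rate is, for all parameter values and up to the same factor,
\[
\frac{MD}{\sqrt{NK}}
+D\min\Big\{\frac{M}{\sqrt K},\frac{\sqrt{Ms}}{K},\frac{s}{K}\Big\}
+D\min\Big\{M,\frac{\nu}{\sqrt B}\Big\}.
\]
The new upper bounds come from an accelerated Moreau-type scheme with constant
inner steplengths. Most of its inner bias is absorbed into a fixed convex
function, and hence does not accumulate under acceleration.
\end{abstract}

\section{Introduction}
Our interest is in the stochastic convex program
\begin{equation}\label{main}
\min_{x\in\R^n}\ f(x),\qquad f(x)\triangleq\E[\f(x,\omega)],
\end{equation}
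where the integrand $\f(\cdot,\omega)$ is convex and may be nonsmooth.

Jalilzadeh, Shanbhag, Blanchet and Glynn~\cite{JSBG} seek schemes for
\eqref{main} that need few outer iterations and yet retain the optimal sample
complexity. They spend the samples of an outer iteration in two ways. In
({\bf VS-APM}) and ({\bf sVS-APM}), the samples form a \emph{batch} at one point.
In ({\bf mVS-APM}), they drive an \emph{inner loop} of stochastic subgradient
({\bf SSG}) steps, which approximates the gradient of the Moreau envelope.

On one processor an inner loop can imitate any algorithm. The choice becomes
a real one when $P$ processors work in parallel and each outer iteration
requires a synchronization. Batches then profit from all $P$ processors. Inner
loops can travel further between synchronizations, but they are biased.
Averaging over processors does not remove this bias, and acceleration tends to
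amplify it. We determine how much inner loops can gain.

\subsection{Prior Research}
({\bf a}) \emph{Batch schemes.} Suppose $f$ is $L$-smooth and the gradient noise
has variance at most $\nu^2$. Then $K$ accelerated steps with batches of size
$PN$ give the error~\cite{Lan,GL}
\begin{equation}\label{batch}
\mathcal O\big(LD^2/K^2+\nu D/\sqrt B\big),\qquad B\triangleq PNK.
\end{equation}
Variable sample-size and smoothed counterparts are developed in~\cite{JSBG}.

({\bf b}) \emph{Inner loops.} Inner subgradient loops on the Moreau envelope
appear in~\cite{JSBG,MOPES}. An inner error $\delta$ generally becomes an error
$K\delta$ after $K$ accelerated steps~\cite{DGN}. Parallel inner loops are known
to improve on both \eqref{batch} and a single processor for quadratic or
third-order smooth objectives~\cite{Wlocal,YM}. Lower bounds for the particular
method of local SGD are given in~\cite{Wlocal,GYM}.

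({\bf c}) \emph{Lower bounds for all algorithms.} Our model is the intermittent
communication model of~\cite{Wgraph}. The closest work is that of Woodworth,
Bullins, Shamir and Srebro~\cite{WBSS}. For arbitrary unbiased oracles, they show
that the minimax error is, up to logarithmic factors and the trivial cap $LD^2$,
\begin{equation}\label{wbss}
\frac{LD^2}{N^2K^2}+\min\Big\{\frac{LD^2}{K^2},\frac{\nu D}{\sqrt{NK}}\Big\}
+\frac{\nu D}{\sqrt B}.
\end{equation}
Thus one should either use batches or ignore all processors but one. Their
oracle discloses the next useful direction only with small probability, and it
is not the gradient of a convex $L$-smooth integrand. They point to assumptions
on the integrands as a possible way around \eqref{wbss}. Novoselov et
al.~\cite{NDDG} recently compared oracle models under interpolation. They settle
the cases of general oracles and of stored samples, and place the case of fresh
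samples between the two.

\subsection{Gaps and Contributions}
The bound \eqref{wbss} does not tell us whether batches are optimal for
\eqref{main}. Nor does it give the rate under the simplest noise model, in which
isotropic Gaussian noise is added to each gradient.

{\bf (I) Lower bounds for convex integrands.} In Section~\ref{sec:lower}, we
prove lower bounds for all algorithms using only additive Gaussian noise
(Theorem~\ref{thm:lower}). With such noise, every answer carries information
about the next useful direction. We construct a convex function for which this
information cannot be exploited until the processors have pooled it. It follows
that \eqref{batch} is optimal for convex smooth integrands when
$N\le(\nu K/(LD))^2$, with no logarithmic loss (Corollary~\ref{cor:batch}).

{\bf (II) Nearly tight rates under isotropic Gaussian noise.} In
Section~\ref{sec:upper}, we run the inner loop of ({\bf mVS-APM}) with a constant
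steplength. The loop then samples a Gibbs distribution, and the outer scheme
minimizes the associated convex free energy. Together with standard schemes,
this matches our lower bounds up to one logarithm (Theorem~\ref{thm:minimax}).
The match holds for all parameters in the nonsmooth case, and for
$\nu\sqrt N\ge LD$ in the smooth case. In particular, inner loops can beat
\eqref{wbss} by a polynomial factor without any higher-order smoothness.

Table~\ref{tab} summarizes the smooth case. For general convex smooth integrands
with $N>(\nu K/(LD))^2$, we prove a lower bound but do not determine the rate.

{\bf Notation:} $\|\cdot\|$ is the Euclidean norm and $\Pi_{\cS}$ is the
orthogonal projection onto $\cS$. The Moreau envelope of $h$ is
$h_\eta(x)=\min_u\{h(u)+\|u-x\|^2/(2\eta)\}$, and $h_0=h$. We write
$f^*=\min f$ and $s\triangleq\nu/\sqrt N$. The parameters $L,M,\nu,D$ are
positive, and $c,C>0$ denote universal constants.

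\begin{table}[htb]
\centering\small
\begin{tabular}{|l|l|l|}\hline
{\sc Oracle} & {\sc Minimax error} & {\sc Source}\\ \hline
Arbitrary unbiased & $\min\{K^{-2},(NK)^{-1/2}\}+B^{-1/2}$
 & \cite{WBSS}, up to logarithms\\ \hline
Convex smooth integrands, $N\le K^2$ & $K^{-2}+B^{-1/2}$
 & Cor.~\ref{cor:batch}, up to constants\\ \hline
Additive isotropic Gaussian & $\min\{K^{-2},K^{-1}N^{-1/2}\}+B^{-1/2}$
 & Thm.~\ref{thm:minimax}, up to a logarithm\\ \hline
\end{tabular}
\caption{Dimension-free rates for smooth problems with $L=D=\nu=1$.}\label{tab}
\end{table}

\section{Lower Bounds for Convex Integrands}\label{sec:lower}
We fix the model in Section~\ref{sec:model}, construct the hard instances in
Section~\ref{sec:hard}, and derive the lower bounds in Section~\ref{sec:lb}.

\subsection{Oracle Model and Problem Classes}\label{sec:model}
In each of $K$ rounds, each of $P$ processors makes $N$ successive queries. A
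query is a measurable function of a shared random seed, all answers from earlier
rounds, and the earlier answers received by the same processor in the current
round. The output $\hat x$ is a measurable function of the seed and all answers.
There is no restriction on computation, message size, or the location of queries.

Given a query $x$, the oracle draws a fresh $\omega$ and returns $\f(x,\omega)$
and a subgradient of $\f(\cdot,\omega)$ at $x$. The subgradient selection is part
of the instance. We also consider a stronger \emph{smoothing oracle}, as
in~\cite[Section~3]{JSBG}. Its queries specify a parameter $\eta\ge0$ as well,
and it answers for $\f_\eta(\cdot,\omega)$ in place of $\f(\cdot,\omega)$. Either
oracle returns one scalar and one vector per sample.

\begin{definition}[{\bf Problem classes}]
In each class below, $f$ has a minimizer $x^*$ with $\|x^*\|\le D$, and
$\xi\sim\mathcal N(0,\frac{\nu^2}{n}I)$.

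\noindent (i) $\CL$: each $\f(\cdot,\omega)$ is convex and $L$-smooth, and
$\E\|\nabla\f(x,\omega)-\nabla f(x)\|^2\le\nu^2$ for all $x$.

\noindent (ii) $\GL$: $f$ is convex and $L$-smooth, and
$\f(x,\omega)=f(x)+\ip{\xi}{x}$. Thus $\GL\subset\CL$.

\noindent (iii) $\GM$: $\f(x,\omega)=h(x,\omega')+\ip{\xi}{x}$, where
$h(\cdot,\omega')$ is convex and $\omega'$ is independent of $\xi$. The oracle
returns the subgradient $S(x,\omega')+\xi$, where
$S(x,\omega')\in\partial h(x,\omega')$, $\E S(x,\omega')\in\partial f(x)$, and
$\E\|S(x,\omega')\|^2\le M^2$ for all $x$.
\end{definition}

Algorithms know $n$ and the parameters of the class. The dimension-free minimax
error of a class $\mathcal P$ is
\[
\cE(\mathcal P)\triangleq\sup_{n\ge1}\ \inf_{\text{algorithms}}\
\sup_{\text{instances of $\mathcal P$ on $\R^n$}}\E[f(\hat x)-f^*].
\]
We shall compare it with
\begin{align}
\Phi_L&\triangleq\min\Big\{\frac{LD^2}{K^2},\frac{sD}{K}\Big\}
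+\min\Big\{LD^2,\frac{\nu D}{\sqrt B}\Big\},\label{PhiL}\\
\Phi_M&\triangleq\frac{MD}{\sqrt{NK}}
+D\min\Big\{\frac{M}{\sqrt K},\frac{\sqrt{Ms}}{K},\frac{s}{K}\Big\}
+D\min\Big\{M,\frac{\nu}{\sqrt B}\Big\}.\label{PhiM}
\end{align}

\subsection{A Hard Family}\label{sec:hard}
Fix an integer $m\ge1$, a scale $w>0$, and $0<\rho\le m^{-1/2}$. Set
$\theta\triangleq D/(2m^{3/2})$. Let $v_1,\dots,v_m$ be orthonormal with span
$V$. In this section, write $x_k\triangleq\ip{v_k}{x}$ and
$J(x)\triangleq\|\Pi_{V^\perp}x\|$. Define
\begin{equation}\label{hard}
\ell_k(x)\triangleq x_k+(m+1-k)\big(\theta+\rho J(x)\big),\qquad
\varphi\triangleq w\max\{\ell_1,\dots,\ell_m,-m\theta\}.
\end{equation}
Our instance is
\begin{equation}\label{instance}
\f(x,\omega)=f(x)+\ip{\xi}{x},\qquad f\triangleq\varphi_{\eta_0},\qquad
0\le\eta_0\le\theta/(4w).
\end{equation}
When a subgradient of $\varphi$ is needed, we take that of the first active
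piece, using the subgradient $0$ for $J$ at points of $V$.

The function $\varphi$ is convex and $w(1+m\rho)$-Lipschitz. At
$x^*=-(D/\sqrt m)\sum_kv_k$, we have $\ell_k(x^*)\le-2m\theta+m\theta$ for all
$k$. Hence $x^*$ minimizes both $\varphi$ and $f$, and
\begin{equation}\label{fstar}
\|x^*\|=D,\qquad f^*=-wm\theta=-\frac{wD}{2\sqrt m}.
\end{equation}

For $\rho=0$, \eqref{hard} is Nemirovski's function~\cite{Nem}, and its local
smoothing follows~\cite{GN}. Radial terms were added to it for a different
purpose in~\cite{BJLLS}. The new feature is that the offsets grow with the
distance from $V$. A noisy estimate of $v_t$ lies mostly outside $V$. Moving
along it therefore widens the offsets faster than it changes $x_t$, and the
later pieces stay inactive.

\begin{lemma}\label{lem:cone}
Let $t\in\{1,\dots,m\}$, $\eta\ge0$, and $y\in\R^n$ satisfy
\begin{equation}\label{cone}
|y_k|\le\rho J(y)/8\quad\text{for all }k\ge t,\qquad \eta w\le\rho J(y)/4.
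\end{equation}
Then $f_\eta(y)\ge0$, and the (selected sub)gradient $p$ of $f_\eta$ at $y$ can
be written as
\[
p=\beta y+\sum_{k=1}^ma_kv_k,\qquad \beta\ge0,\quad\beta J(y)\le wm\rho,\quad
|a_t|\le2w,\quad a_k=-\beta y_k\ \ (k>t).
\]
\end{lemma}
\begin{proof}
Let $\mu=\eta_0+\eta$, so that $f_\eta=\varphi_\mu$. The point $u=y-\mu p$
satisfies $p\in\partial\varphi(u)$. Hence $\Pi_Vp=w\sum_k\lambda_kv_k$, where
$\lambda_k\in[0,1]$ and $\lambda_k=0$ unless $\ell_k$ is active at $u$. Also
$\|\Pi_{V^\perp}p\|\le wm\rho$.

We claim that $\Pi_{V^\perp}p=\beta\Pi_{V^\perp}y$ for some $\beta\ge0$. If
$J(u)>0$, then $\Pi_{V^\perp}p$ is a nonnegative multiple of $\Pi_{V^\perp}u$,
and the claim follows from $y=u+\mu p$. If $J(u)=0$, take $\beta=1/\mu$ when
$\mu>0$ and $\beta=0$ when $\mu=0$. Consequently $\beta J(y)\le wm\rho$, and $p$
has the stated form with $a_k=w\lambda_k-\beta y_k$. Since $m\rho^2\le1$, we get
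$|a_t|\le w+wm\rho^2/8\le2w$.

Next, $y_k-\mu w\le u_k\le y_k$ and $J(u)\ge J(y)-\mu wm\rho$. By
\eqref{instance} and \eqref{cone}, $2\mu w\le\theta/2+\rho J(y)/2$. Therefore
\[
u_t+\theta+\rho J(u)\ \ge\ y_t+\theta+\rho J(y)-2\mu w
\ \ge\ \tfrac12\theta+\tfrac38\rho J(y).
\]
The right side is positive and exceeds $u_k$ for every $k>t$. Thus
$\ell_t(u)>0$, and $\ell_t(u)>\ell_k(u)$ for $k>t$. It follows that
$\lambda_k=0$ for $k>t$ and that $f_\eta(y)\ge\varphi(u)>0$.
\end{proof}

\subsection{Rate and Complexity Lower Bounds}\label{sec:lb}
Draw $(v_1,\dots,v_m)$ uniformly among orthonormal frames, independently of the
noise and the seed. A \emph{history} consists of the seed, an initial segment
$v_1,\dots,v_i$, and a set of queries with their answers. We require this set to
contain every query on whose answer one of its members may depend. The
\emph{span} of a history is the span of its vectors $v_k$, its query points, and
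its vector answers. The next lemma is the usual consequence of rotational
invariance (see Appendix for proof).

\begin{lemma}\label{lem:sym}
Consider a history with span $\cS$. Conditionally on this history, the law of
$(v_1,\dots,v_m)$ is invariant under the orthogonal maps that fix $\cS$
pointwise. In particular, if $e\perp\cS$ is a unit vector determined by the
history, then the conditional mean of $\ip{e}{v_k}^2$ is at most
$1/\dim\cS^\perp$.
\end{lemma}

\begin{proposition}[{\bf One direction per round}]\label{prop:lb}
Fix $P,N,m,w,\rho,\nu,D$, and $\eta_0$. For each $n$, consider any algorithm
that makes $m$ rounds of queries on the random instance \eqref{instance}.
Suppose that either

\noindent (a) $w\le\rho\nu/(64\sqrt N)$, in which case the smoothing oracle is
allowed; or

\noindent (b) $N=1$ and all queries have $\eta=0$.

\noindent Then, with probability tending to one as $n\to\infty$, every query
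point $x$ satisfies $f(x)-f^*\ge wD/(2\sqrt m)$.
\end{proposition}
\begin{proof}
Here $o(1)$ denotes a quantity that tends to zero in probability as
$n\to\infty$. The number of queries does not depend on $n$, so all spans have
bounded dimension.

{\bf Step 1: The effect of one query.} Take a history with span $\cS$. Take a
further query $(x,\eta)$ that may depend only on answers in this history. Let
$\xi$ be its noise and $G$ its vector answer. Completing the square in the
Moreau envelope gives
\begin{equation}\label{answer}
G=\xi+\nabla f_\eta(y),\qquad y\triangleq x-\eta\xi,
\end{equation}
with the selected subgradient if $\eta_0=\eta=0$. Put $\cS'=\cS+\R x$ and
$\cS''=\cS'+\R G$. Apply Lemma~\ref{lem:sym} to the normalized component of $x$
orthogonal to $\cS$, and note that $\xi$ is independent of $\cS'+V$. This yields
\begin{equation}\label{fresh}
\|\Pi_{\cS'}v_k\|^2=\|\Pi_{\cS}v_k\|^2+o(1),\qquad
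\|\Pi_{\cS'+V}\,\xi\|=o(1),\qquad\|\xi\|=\nu+o(1).
\end{equation}

Call the query \emph{$t$-regular} if, with probability tending to one,
\[
G=\alpha\xi+\beta x+\sum_ka_kv_k,\qquad\tfrac12\le\alpha\le1,\quad
|a_t|\le2w,\quad a_k=o(1)\ \ (k>t).
\]
Suppose that the query is $t$-regular, that $v_1,\dots,v_{t-1}\in\cS$, and that
$\|\Pi_{\cS}v_k\|=o(1)$ for $k>t$. The component of $G$ orthogonal to $\cS'$ is
then $G^\perp=(I-\Pi_{\cS'})(\alpha\xi+a_tv_t)+o(1)$. By \eqref{fresh},
\[
\|G^\perp\|\ge\tfrac\nu2-o(1),\qquad|\ip{G^\perp}{v_t}|\le2w+o(1).
\]
For $k>t$, we have
$\ip{G^\perp}{v_k}=-a_t\ip{v_t}{\Pi_{\cS'}v_k}+o(1)=o(1)$. Consequently,
\begin{equation}\label{growth}
\|\Pi_{\cS''}v_t\|^2\le\|\Pi_{\cS}v_t\|^2+\frac{16w^2}{\nu^2}+o(1),\qquad
\|\Pi_{\cS''}v_k\|=o(1)\quad(k>t).
\end{equation}

Let $\cS_t$ be the span of the history formed by $v_1,\dots,v_{t-1}$ and all
queries before round $t$. We prove by induction that
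\begin{equation}\label{ind}
\|\Pi_{\cS_t}v_k\|=o(1)\qquad\text{for all }k\ge t.
\end{equation}
This is trivial for $t=1$. Assume it for a given $t$.

{\bf Step 2: One processor in round $t$.} Fix a processor, and add its round-$t$
queries to this history one at a time. We show that each is $t$-regular,
assuming that the preceding ones are. There are at most $N-1$ preceding ones,
and $16(N-1)w^2/\nu^2\le(\rho/16)^2$ under either (a) or (b). Hence
\eqref{fresh}--\eqref{ind} give
\[
\|\Pi_{\cS'}v_t\|\le\rho/16+o(1),\qquad\|\Pi_{\cS'}v_k\|=o(1)\quad(k>t).
\]
By \eqref{fresh}, the same bounds hold for $\cS'+\R\xi$. This subspace contains
$y^\circ\triangleq y-\sum_{k<t}y_kv_k$. Thus
$|y_t|\le(\rho/16+o(1))\|y^\circ\|$, and $|y_k|\le o(1)\|y^\circ\|$ for $k>t$.
Now $\|y^\circ\|^2=J(y)^2+\sum_{k\ge t}y_k^2$. Moreover,
$J(y)\ge\operatorname{dist}(y,\cS'+V)=\eta(\nu+o(1))$. So with probability
tending to one,
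\begin{equation}\label{ycone}
|y_t|\le\rho J(y)/8,\qquad|y_k|\le o(1)J(y)\quad(k>t),\qquad J(y)\ge\eta\nu/2.
\end{equation}
Under (a), the last inequality gives $\eta w\le\rho J(y)/32$. Under (b), this is
trivial. Lemma~\ref{lem:cone} therefore applies, and \eqref{answer} becomes
\[
G=(1-\beta\eta)\xi+\beta x+\sum_ka_kv_k.
\]
Here $0\le\beta\eta\le\rho\beta J(y)/(32w)\le1/32$. For $k>t$, we have
$|a_k|=\beta|y_k|\le wm\rho\cdot o(1)$. Hence the query is $t$-regular.

The first two bounds of \eqref{ycone} hold equally for $x\in\cS'$. Applying
Lemma~\ref{lem:cone} to $x$ with $\eta=0$ shows that $f(x)\ge0$ with probability
tending to one.

{\bf Step 3: Synchronization.} Return to the history with span $\cS_t$, and first
add $v_t$ to it. By \eqref{ind} and orthonormality, the projection of each $v_k$,
$k>t$, onto $\cS_t+\R v_t$ is $o(1)$. Then add all round-$t$ queries, processor
by processor. They are $t$-regular by Step~2, so the second part of
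\eqref{growth} applies at each addition. This proves \eqref{ind} for $t+1$.

Thus all query points satisfy $f(x)\ge0$ with probability tending to one, and
\eqref{fstar} completes the proof.
\end{proof}

\begin{theorem}[{\bf Lower bounds for all algorithms}]\label{thm:lower}
For all $P,N,K\ge1$, the following hold.

\noindent (i) $\cE(\CL)\ge\cE(\GL)\ge c\,\Phi_L$.

\noindent (ii) $\cE(\GM)\ge c\,\Phi_M$.

\noindent With the smoothing oracle, (i) remains valid, and (ii) remains valid
without the first term of $\Phi_M$.
\end{theorem}
\begin{proof}
Treat the output as one more query. Since $f(\hat x)-f^*\ge0$,
Proposition~\ref{prop:lb} bounds the minimax error below by $wD/(2\sqrt m)$
whenever its hypotheses hold and the instances belong to the class. It suffices
to obtain each term of \eqref{PhiL} and \eqref{PhiM} separately.

{\bf (i)} Take $\rho=m^{-1/2}$, $\eta_0=1/L$, and
$w=\min\{L\theta/4,\ s/(64\sqrt m)\}$. Then $f$ is $L$-smooth and (a) holds. The
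resulting bound is
\begin{equation}\label{lbL}
\min\Big\{\frac{LD^2}{16m^2},\ \frac{sD}{128m}\Big\}.
\end{equation}
The choice $m=K+1$ gives the first term of $\Phi_L$. Any algorithm can also be
run on one processor, in one round of $B+1$ queries. Using \eqref{lbL} with
$m=1$ and with $\nu/\sqrt{B+1}$ in place of $s$ gives the second term.

{\bf (ii)} Take $\eta_0=0$, $w=\frac1{64}\min\{M,\sqrt{Ms/m},s/\sqrt m\}$, and
$\rho=64w/s$. Then $\rho\le m^{-1/2}$ and (a) holds. The Lipschitz constant is
at most $w+64mw^2/s\le M$. The resulting bound is
\[
\frac{D}{128}\min\Big\{\frac M{\sqrt m},\frac{\sqrt{Ms}}m,\frac sm\Big\}.
\]
The same two choices as in (i) give the second and third terms of $\Phi_M$.
Finally, any algorithm can be run in $m=NK+1$ rounds with one query per
processor and round. Case (b) with $\eta_0=0$, $\rho=1/m$, and $w=M/2$ gives the
bound $MD/(4\sqrt{NK+1})$.
\end{proof}

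The output $\hat x=0$ has error at most $LD^2/2$ on $\CL$. Combining this with
\eqref{batch} and Theorem~\ref{thm:lower}(i) gives the following.

\begin{corollary}[{\bf Optimality of accelerated batch schemes}]\label{cor:batch}
If $N\le(\nu K/(LD))^2$, then
\[
\cE(\CL)=\Theta\big(LD^2/K^2+\min\{LD^2,\nu D/\sqrt B\}\big).
\]
\end{corollary}

\section{A Moreau-type Scheme with Constant Inner Steplengths}\label{sec:upper}
We now show that the remaining terms in Theorem~\ref{thm:lower} are attainable
on $\GL$ and $\GM$. Section~\ref{sec:env} introduces the scheme and the function
that it minimizes. Section~\ref{sec:inner} analyzes the inner loop, and
Section~\ref{sec:rate} derives the rates.

\subsection{The Scheme and a Thermal Moreau Envelope}\label{sec:env}
The outer loop below has the form used in~\cite{JSBG}, with the momentum
sequence of~\cite{BT}. The inner loop keeps a constant steplength, and so does
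not converge to the proximal point.

\begin{scheme}[{\bf Thermal Moreau accelerated method (tm-APM)}]\label{alg}\

\noindent (0) Given $\eta>\gamma>0$, set $a=\gamma/\eta$, $r=1-a$, $q=r^N$,
$x_1=y_1=0$, and $\lambda_1=1$. An \emph{inner loop anchored at $x$} starts from
$u_0=x$ and performs
\begin{equation}\label{inner}
u_{j+1}=u_j-\gamma\Big(G_j+\frac{u_j-x}{\eta}\Big),\qquad j=0,\dots,N-1,
\end{equation}
where $G_j$ is the vector returned by the oracle at $u_j$.

\noindent (1) For $k=1,\dots,K-1$, run an inner loop anchored at $x_k$ on every
processor. Let $\hat u$ be the average of the $P$ final points, and set
\begin{gather*}
\hat g_k=\frac{x_k-\hat u}{\eta(1-q)},\qquad y_{k+1}=x_k-\frac\eta2\hat g_k,\\
\lambda_{k+1}=\frac{1+\sqrt{1+4\lambda_k^2}}2,\qquad
x_{k+1}=y_{k+1}+\frac{\lambda_k-1}{\lambda_{k+1}}(y_{k+1}-y_k).
\end{gather*}

\noindent (2) In round $K$, run one inner loop anchored at $y_K$. Return the
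average $\hat x$ of $u_1,\dots,u_{N-1}$ with weights proportional to $r^{-j}$.
\end{scheme}

Let $\Lambda\triangleq\ln(24NK^2)$, and define
\begin{align*}
&\text{on }\GM:&b&\triangleq\min\{\sqrt{Ms},s\},&
R&\triangleq\frac bK+\frac\nu{\sqrt B}+\frac M{\sqrt{NK}};\\
&\text{on }\GL:&b&\triangleq s,&
R&\triangleq\frac bK+\frac\nu{\sqrt B}+\frac{LD}{NK}.
\end{align*}

\begin{assumption}\label{ass}
The parameters are $\eta=D/(4\Lambda K^2R)$ and $\gamma=\Lambda\eta/N$, and
$K\ge2$. On $\GM$, we have $N\ge2\Lambda$ and $s\le MK$. On $\GL$, we have
$\eta L\ge1$.
\end{assumption}

The excluded parameter values are covered by standard schemes, as shown in the
proof of Theorem~\ref{thm:minimax}. Under Assumption~\ref{ass},
\begin{equation}\label{params}
a\le\tfrac12,\qquad q\le\frac1{24K^2},\qquad\gamma\nu^2=\Lambda\eta s^2,\qquad
s^2\le Kb^2,\qquad\text{and on }\GL,\ \ \gamma L\le\frac1{4K}.
\end{equation}
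Indeed, $a=\Lambda/N$ and $q\le e^{-\Lambda}$. On $\GL$, we have
$\gamma=D/(4NK^2R)\le1/(4KL)$ and $a\le\gamma L$.

Define a temperature $\tau$ and a discretization error $\delta_0$ by
\[
\text{on }\GM:\ \ n\tau=\frac{\gamma\nu^2}{2-a},\quad\delta_0=\gamma M^2;\qquad
\text{on }\GL:\ \ n\tau=\frac{\gamma\nu^2}{2},\quad\delta_0=L\gamma^2\nu^2.
\]
Let $V_x(u)\triangleq f(u)+\|u-x\|^2/(2\eta)$, and let $\pi_x$ be the probability
measure with density proportional to $e^{-V_x/\tau}$. The \emph{thermal Moreau
envelope} of $f$ is
\[
F(x)\triangleq-\tau\ln\Big((2\pi\eta\tau)^{-n/2}\int e^{-V_x(u)/\tau}\,du\Big).
\]
Up to sign and scaling, this is the local entropy of Chaudhari et
al.~\cite{CCS,COO}, who also estimate its gradient by Langevin inner loops. In
our scheme the oracle noise supplies the Langevin noise, and $F$ is used only in
the analysis.

For a probability measure $\mu$ with finite second moment, set
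\[
H_x(\mu)\triangleq\tau\,\mathrm{KL}\big(\mu\,\|\,\mathcal N(x,\eta\tau I)\big)\ge0,
\qquad\cF_x(\mu)\triangleq\int f\,d\mu+H_x(\mu).
\]
We write $W$ for the $2$-Wasserstein distance and $\mathrm{Ent}(\mu)$ for the
integral of $\mu\ln\mu$. Then $H_x(\mu)$ equals
$\int\|u-x\|^2/(2\eta)\,d\mu+\tau\,\mathrm{Ent}(\mu)$ plus a constant that does
not depend on $x$ or $\mu$. We use two published facts.

\medskip\noindent {\bf (T) Talagrand's inequality}~\cite{OV,AGS}. If
$\pi\propto e^{-U}$ and $U$ is $\kappa$-strongly convex, then
$\mathrm{KL}(\mu\|\pi)\ge\frac\kappa2W^2(\mu,\pi)$.

\medskip\noindent {\bf (E) Evolution variational
inequality}~\cite[Chapter~11]{AGS},~\cite{DS}. Let $\kappa\ge0$, and let
$\mu_t$ be the law of the solution of
$dX_t=-\kappa(X_t-x)\,dt+\sqrt{2\tau}\,d\mathsf B_t$, where $\mathsf B$ is a
Brownian motion. Put
$\mathcal H(\mu)=\int\frac\kappa2\|u-x\|^2d\mu+\tau\,\mathrm{Ent}(\mu)$. If
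$\mu_0$ and $\pi$ have finite second moments and $t>0$, then
\[
W^2(\mu_t,\pi)\le e^{-\kappa t}W^2(\mu_0,\pi)
+2\Big(\int_0^te^{-\kappa t'}dt'\Big)\big(\mathcal H(\pi)-\mathcal H(\mu_t)\big).
\]

\begin{lemma}\label{lem:env}
Suppose Assumption~\ref{ass} holds, and let
$\Delta\triangleq\delta_0+\Lambda^2\eta b^2$.

\noindent (i) $F$ is convex and $\frac1\eta$-smooth. The measure $\pi_x$ has mean
$x-\eta\nabla F(x)$, and $\operatorname{Cov}(\pi_x)\preceq\eta\tau I$.

\noindent (ii) $\cF_x(\pi_x)=F(x)$, and
$\cF_x(\mu)\ge F(x)+W^2(\mu,\pi_x)/(2\eta)$ for all $\mu$.

\noindent (iii) $f^*\le\int f\,d\pi_x\le F(x)\le f(x)+\Delta$.
\end{lemma}
\begin{proof}
{\bf (i)} The function $(x,u)\mapsto e^{-V_x(u)/\tau}$ is log-concave. Marginals
of log-concave functions are log-concave~\cite{Pre}, so $F$ is convex.
Differentiation gives the formula for the mean, together with
$\nabla^2F(x)=I/\eta-\operatorname{Cov}(\pi_x)/(\eta^2\tau)$. Both remaining
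claims follow from this identity and convexity.

{\bf (ii)} We have $\cF_x(\mu)=F(x)+\tau\,\mathrm{KL}(\mu\|\pi_x)$. Apply (T)
with $\kappa=1/(\eta\tau)$.

{\bf (iii)} The first inequality is trivial, and the second follows from
$H_x\ge0$. For the third, evaluate $\cF_x$ at $\mathcal N(x,\zeta\eta\tau I)$
with $\zeta\in(0,1]$. Since $n\tau\le\gamma\nu^2$, this gives
\[
F(x)-f(x)\le\frac{\gamma\nu^2}2\ln\frac1\zeta+
\begin{cases}M\nu\sqrt{\zeta\eta\gamma}&\text{on }\GM,\\
L\zeta\eta\gamma\nu^2/2&\text{on }\GL.\end{cases}
\]
Take $\zeta=a$, and use $1+\ln(1/a)\le\Lambda$. On both classes, the right side
is then at most $\delta_0+\Lambda\gamma\nu^2=\delta_0+\Lambda^2\eta s^2$. On
$\GM$, the choice $\zeta=1$ gives the further bound $\sqrt\Lambda\,\eta Ms$.
\end{proof}

\subsection{Analysis of the Inner Loop}\label{sec:inner}
As an approximation of the Moreau envelope, the inner loop has an error bound of
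order $\gamma\nu^2$. The next lemma shows that, as an approximation of $F$, this
term is multiplied by the small factors $q$ and $\gamma L$. The one-step
inequalities in its proof are adapted from Durmus, Majewski and
Miasojedow~\cite{DMM}. We apply them with $\pi_y$ as the comparison measure for
\emph{every} anchor $y$. This yields an approximate subgradient of $F$ in the
spirit of~\cite{DGN}.

\begin{lemma}[{\bf Inexact gradients of $F$}]\label{lem:inner}
Suppose Assumption~\ref{ass} holds, and let
$\delta\triangleq3\delta_0+2q\Delta+q\gamma\nu^2$. Fix an anchor $x$. Let
$\hat g$ and $\hat x$ be computed from inner loops anchored at $x$ as in
Algorithm~\ref{alg}, and let $g=\E\hat g$.

\noindent (i) $F(y)\ge F(x)+\ip g{y-x}-\delta-\frac{q\eta}2\|g\|^2$ for all $y$.

\noindent (ii) $\E f(\hat x)-f^*\le4(F(x)-f^*)+3\delta$.

\noindent (iii) $\E\|\hat g-g\|^2\le v\triangleq2\Lambda KR^2$.
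\end{lemma}
\begin{proof}
Let $\mu_j$ be the law of $u_j$, and let $\bar f_j=\int f\,d\mu_j$. Put
$c_j=\bar f_j+H_x(\mu_{j+1})$ on $\GM$, and $c_j=\cF_x(\mu_{j+1})$ on $\GL$. We
first show that, for all $y$,
\begin{equation}\label{onestep}
W^2(\mu_{j+1},\pi_y)\le rW^2(\mu_j,\pi_y)
+2\gamma\big(\cF_x(\pi_y)-c_j+\delta_0\big).
\end{equation}
Let $u'\sim\pi_y$ be optimally coupled with $u_j$, independently of the new
sample.

On $\GM$, write $G_j=S+\xi$ and $u^+=u_j-(\gamma/r)S$. Convexity gives
\[
r\,\E\|u^+-u'\|^2\le rW^2(\mu_j,\pi_y)+2\gamma\big(\E f(u')-\bar f_j\big)
+\gamma^2M^2/r.
\]
Moreover, $u_{j+1}=x+r(u^+-x)-\gamma\xi$ and $\gamma^2\nu^2/n=\eta\tau(1-r^2)$.
So the passage from $u^+$ to $u_{j+1}$ is exactly the diffusion in (E), with
$\kappa=1/\eta$ and $e^{-\kappa t}=r$. The integral in (E) equals
$\eta(1-r)=\gamma$. Since $r\ge\frac12$, we obtain \eqref{onestep}.

On $\GL$, the function $V_x$ is $\frac1\eta$-strongly convex and $2L$-smooth, and
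$2\gamma L\le1$. Hence $u^+=u_j-\gamma\nabla V_x(u_j)$ satisfies
$V_x(u^+)\le V_x(u_j)-\frac\gamma2\|\nabla V_x(u_j)\|^2$. With strong convexity,
this gives
\[
\|u^+-u'\|^2\le r\|u_j-u'\|^2+2\gamma\big(V_x(u')-V_x(u^+)\big).
\]
Next, $u_{j+1}=u^+-\gamma\xi$, so $\E V_x(u_{j+1})\le\E V_x(u^+)+\delta_0$.
Applying (E) with $\kappa=0$ and $t=\gamma$ yields \eqref{onestep}.

Let $p_j=ar^{N-1-j}/(1-q)$ for $0\le j\le N-1$. These weights sum to one. With
$\bar c=\sum_jp_jc_j$, unrolling \eqref{onestep} gives
\begin{equation}\label{unroll}
W^2(\mu_N,\pi_y)\le qW^2(\mu_0,\pi_y)
+2\eta(1-q)\big(\cF_x(\pi_y)-\bar c+\delta_0\big).
\end{equation}

{\bf (i)} We claim that
\begin{equation}\label{cbar}
\bar c\ge F(x)-2\delta_0-2q\Delta.
\end{equation}
On $\GL$, this follows from Lemma~\ref{lem:env}(ii). On $\GM$, let
$e_j=\bar f_j-\int f\,d\pi_x$, so that $c_j=\cF_x(\mu_{j+1})+e_j-e_{j+1}$.
Summation by parts gives
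\[
\bar c=p_0e_0+\sum_{j=1}^Np_{j-1}\big(\cF_x(\mu_j)+t_je_j\big),\qquad
t_j=a/r\ \ (j<N),\quad t_N=-1.
\]
Since $f$ is $M$-Lipschitz, $|e_j|\le MW(\mu_j,\pi_x)$. Thus
Lemma~\ref{lem:env}(ii) implies that
$\cF_x(\mu_j)+t_je_j\ge F(x)-\eta t_j^2M^2/2$. Furthermore,
$\sum_jp_{j-1}t_j^2\le4a^2+2a\le4a$. Finally, $p_0\le2q$, and $e_0\ge-\Delta$ by
Lemma~\ref{lem:env}(iii). This proves \eqref{cbar}.

Let $z$ be the mean of $\pi_y$, and let $d=x-\E u_N=\eta(1-q)g$. By Jensen's
inequality and Lemma~\ref{lem:env},
\begin{gather*}
W^2(\mu_N,\pi_y)\ge\|x-d-z\|^2,\qquad
W^2(\mu_0,\pi_y)\le\|z-x\|^2+\eta\gamma\nu^2,\\
\cF_x(\pi_y)=F(y)+\frac{\|z-x\|^2-\|z-y\|^2}{2\eta}.
\end{gather*}
Substitute these relations and \eqref{cbar} into \eqref{unroll}. Since
$2(1-q)\ge1$, we obtain
\begin{align*}
2\eta(1-q)\big(F(y)-F(x)+\delta\big)
&\ge\|x-d-z\|^2-\|z-x\|^2+(1-q)\|z-y\|^2\\
&=\|d\|^2+2\ip d{y-x}+2\ip d{z-y}+(1-q)\|z-y\|^2\\
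&\ge2\ip d{y-x}-\frac q{1-q}\|d\|^2.
\end{align*}
The last step minimizes over $z$. Dividing by $2\eta(1-q)$ proves (i).

{\bf (ii)} Take $y=x$ in \eqref{unroll}. Since $F\ge f^*$ and $F$ is
$\frac1\eta$-smooth, $\eta\|\nabla F(x)\|^2\le2(F(x)-f^*)$. Therefore
\[
\bar c-f^*\le F(x)-f^*+\delta_0+q\big(\eta\|\nabla F(x)\|^2+\gamma\nu^2\big)
\le(1+2q)(F(x)-f^*)+\delta.
\]
Recall that $H_x\ge0$, that $\bar f_j\ge f^*$, and that $p_{j-1}\le p_j$. On
both classes, it follows that
\[
\bar c-f^*\ge\sum_{j=1}^{N-1}p_{j-1}(\bar f_j-f^*)
\ge(1-p_{N-1})\big(\E f(\hat x)-f^*\big).
\]
By \eqref{params}, $1-p_{N-1}\ge\frac13$ and $3(1+2q)\le4$. This proves (ii).

{\bf (iii)} Let $u_j$ and $u_j'$ be independent inner loops with the same anchor.
On $\GM$, their sampled subgradients $S$ and $S'$ are independent and identically
distributed, so $\E\|S-S'\|^2\le2M^2$. Monotonicity of $\partial f$ then gives
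\[
\E\|u_{j+1}-u'_{j+1}\|^2\le r^2\,\E\|u_j-u'_j\|^2+2\gamma^2\bar\nu^2,\qquad
\bar\nu^2=M^2+\nu^2.
\]
On $\GL$, the map $I-\gamma\nabla V_x$ is $r$-Lipschitz, and the same bound holds
with $\bar\nu=\nu$. Hence
$\E\|u_N-\E u_N\|^2\le\gamma^2\bar\nu^2/(1-r^2)\le\gamma\eta\bar\nu^2$.
Averaging over the processors, we find
\[
\E\|\hat g-g\|^2\le\frac{a\bar\nu^2}{P(1-q)^2}\le\frac{2\Lambda\bar\nu^2}{PN}
\le2\Lambda KR^2.\qedhere
\]
\end{proof}

\subsection{Rate and Complexity Analysis}\label{sec:rate}
The outer loop is handled by a standard argument (see Appendix for proof). In the
next bound, $\delta$ is multiplied by $K$, whereas $\Delta$ is not.

\begin{lemma}\label{lem:outer}
Under Assumption~\ref{ass},
$\displaystyle\E F(y_K)-f^*\le\Delta+\frac{4D^2}{\eta K^2}+K(3\delta+\eta v)$.
\end{lemma}

\begin{theorem}[{\bf Rate statement for (tm-APM)}]\label{thm:upper}
Suppose Assumption~\ref{ass} holds. For every $n$ and every instance of $\GM$ or
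$\GL$ on $\R^n$, Algorithm~\ref{alg} returns a point with
$\E f(\hat x)-f^*\le83\,\Lambda DR$.
\end{theorem}
\begin{proof}
Let $\epsilon=DR$. The choice of $\eta$ gives $\Lambda\eta K^2R^2=\epsilon/4$.
Since $b\le KR$,
\[
\frac{D^2}{\eta K^2}=4\Lambda\epsilon,\qquad K\eta v=\frac\epsilon2,\qquad
\Lambda\eta b^2\le\frac\epsilon4.
\]
On $\GM$, we have $K\delta_0=\Lambda\eta KM^2/N\le\epsilon/4$. On $\GL$,
\eqref{params} gives $K\delta_0\le\gamma\nu^2/4\le\epsilon/16$. Hence
$\Delta\le\Lambda\epsilon/2$. Again by \eqref{params},
$Kq\gamma\nu^2\le\Lambda\eta b^2\le\epsilon/4$. Since $\Lambda\ge4$, it follows
that $K\delta\le\epsilon+2Kq\Delta\le\Lambda\epsilon$. Lemma~\ref{lem:outer} now
gives $\E F(y_K)-f^*\le20\Lambda\epsilon$. The result follows from
Lemma~\ref{lem:inner}(ii), applied conditionally on $y_K$.
\end{proof}

\begin{theorem}[{\bf Minimax rates under isotropic Gaussian noise}]
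\label{thm:minimax}
Let $\Lambda=\ln(24NK^2)$.

\noindent (i) For all parameter values,
$c\,\Phi_M\le\cE(\GM)\le C\Lambda\,\Phi_M$.

\noindent (ii) If $\nu\sqrt N\ge LD$, then
$c\,\Phi_L\le\cE(\GL)\le C\Lambda\,\Phi_L$.
\end{theorem}
\begin{proof}
The lower bounds are those of Theorem~\ref{thm:lower}.

{\bf (i)} If $\nu/\sqrt B\ge M$, return $\hat x=0$. Assume otherwise. Batch
({\bf SSG}) has error $\mathcal O(MD/\sqrt K+\nu D/\sqrt B)$~\cite{NJLS}. This is
$\mathcal O(\Lambda\Phi_M)$ if $N<2\Lambda$. It is $\mathcal O(\Phi_M)$ if
$s>MK$, because the middle minimum in \eqref{PhiM} then equals $M/\sqrt K$.

In the remaining cases, $s\le MK$, and so $\Phi_M=DR$. If $K=1$, then ({\bf SSG})
on one processor has error $\mathcal O((M+\nu)D/\sqrt N)=\mathcal O(\Phi_M)$. If
$K\ge2$, then Theorem~\ref{thm:upper} applies.

{\bf (ii)} If $\nu/\sqrt B\ge LD$, return $\hat x=0$. Assume otherwise. The
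hypothesis says that $LD/N\le s$, so $DR\le2sD/K+\nu D/\sqrt B$. In view of
\eqref{batch}, it suffices to achieve the error $\mathcal O(\Lambda DR)$.

If $K=1$, the accelerated method of~\cite{Lan,GL} on one processor has error
$\mathcal O(LD^2/N^2+sD)=\mathcal O(DR)$. For $K\ge2$, let $\eta$ be as in
Assumption~\ref{ass}. If $\eta L<1$, then $LD^2/K^2<4\Lambda DR$ and
\eqref{batch} suffices. Otherwise Theorem~\ref{thm:upper} applies.
\end{proof}

We can now say how many outer iterations are compatible with the optimal sample
complexity.

\begin{corollary}[{\bf Iteration complexity at the statistical rate}]
\label{cor:rounds}
Let $L=D=\nu=1$, and fix $C_0>0$.

\noindent (i) If $\cE(\GL)\le C_0/\sqrt B$, and in particular if
$\cE(\CL)\le C_0/\sqrt B$, then $K\ge c_0\min\{B^{1/4},P\}$. Here $c_0>0$ depends
only on $C_0$.

\noindent (ii) If $K\ge B^{1/4}$, then $\cE(\CL)\le C/\sqrt B$. If $K\ge P$, then
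$\cE(\GL)\le C\Lambda/\sqrt B$.
\end{corollary}
\begin{proof}
Here $\sqrt B\,\Phi_L=1+\min\{\sqrt B/K^2,\sqrt{P/K}\}$. Apply
Theorem~\ref{thm:lower}, \eqref{batch}, and Theorem~\ref{thm:minimax}.
\end{proof}

\begin{remark}[{\bf Reusing a sample changes the answer}]
Suppose that a sample may be queried at several points. On $\GL$, two rounds then
give the error $\mathcal O(LD^2/N^2+\nu D/\sqrt{PN})$. In the first round, all
processors compute an estimate $\hat g_0$ of $\nabla f(0)$. In the second, one
processor fixes a sample and thereby obtains $\nabla f(x)-\nabla f(0)$ exactly.
It minimizes $f+\ip{\hat g_0-\nabla f(0)}{\cdot}$ over the ball of radius $D$ by
the method of~\cite{BT}.

Thus, for $L=D=\nu=1$ and $B^{1/4}\le P\le B^{3/4}$, the error
$\mathcal O(1/\sqrt B)$ takes two rounds with reusable samples. By
Corollary~\ref{cor:rounds}, it takes $\Omega(B^{1/4})$ rounds on the same class
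with fresh samples.
\end{remark}

\section{Concluding Remarks}
With fresh samples, convexity and smoothness of the integrands do not let inner
loops outperform accelerated batches until $N$ exceeds $(\nu K/(LD))^2$. Beyond
that threshold, under isotropic Gaussian noise, the optimization error is
$\nu D/(K\sqrt N)$ up to a logarithm. It is attained by a scheme of the
inner--outer type proposed in~\cite{JSBG}, provided that the inner loop keeps a
constant steplength. In the nonsmooth Gaussian case, the rate is determined up to
a logarithm for all parameter values.

Several questions remain open. The most important is the rate on $\CL$ for
$N>(\nu K/(LD))^2$. It lies between $\Phi_L$ and \eqref{wbss}, and our upper bound
does not apply because it relies on the Gibbs structure of isotropic Gaussian
noise. We have also not determined the rate on $\GL$ for $\nu\sqrt N<LD$, or the
rate in the interpolation setting of~\cite{NDDG}. Finally, our lower bounds let
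$n$ tend to infinity, and do not quantify the dimension that they require.

\section{Appendix}
\begin{proof}[{\bf Proof of Lemma~\ref{lem:sym}}]
Let $\Gamma$ collect the frame and the noise vectors of all queries. Given the
seed, its law is invariant under the simultaneous action of the orthogonal group.
Reveal the history one item at a time, in an order compatible with the
dependencies. We show by induction that the conditional law of $\Gamma$ is
invariant under the orthogonal maps that fix the current span pointwise.

Let $\cS'$ be the current span, enlarged by the query point if the next item is
an answer. This subspace is determined by what has been revealed. Let $\mathbb O$
be the compact group of orthogonal maps that fix $\cS'$ pointwise. The next item
consists of a scalar $\sigma(\Gamma)$ and a vector $A(\Gamma)$; take $\sigma=0$
if the item is some $v_k$. By \eqref{hard} and \eqref{instance},
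$\sigma(U\Gamma)=\sigma(\Gamma)$ and $A(U\Gamma)=UA(\Gamma)$ for all
$U\in\mathbb O$.

By the induction hypothesis, we may represent $\Gamma$ as $U\Gamma'$, where
$\Gamma'$ has the current conditional law and $U$ is an independent Haar element
of $\mathbb O$. Condition on $\Gamma'$ and on $A(\Gamma)=p$. This determines
$\sigma(\Gamma)$, and $U$ is then uniform on
$\{U\in\mathbb O:UA(\Gamma')=p\}$. That distribution is invariant under left
multiplication by any map that fixes $\cS'$ and $p$. Averaging over $\Gamma'$
completes the induction.

Finally, invariance shows that the conditional mean of $\ip e{v_k}^2$ equals that
of $\|\Pi_{\cS^\perp}v_k\|^2/\dim\cS^\perp$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma~\ref{lem:outer}}]
Condition on the rounds before $k$, and let $g$ be the conditional mean of
$\hat g_k$. Put $e=\delta+\eta\|g\|^2/48$. Since $q\le1/24$,
Lemma~\ref{lem:inner}(i) gives
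\begin{equation}\label{subg}
F(x_k)\le F(u)+\ip g{x_k-u}+e\qquad\text{for all }u.
\end{equation}
Choosing $u=x_k+\eta(g-\nabla F(x_k))$ and using smoothness, we get
$\eta\|g-\nabla F(x_k)\|^2\le2e$. By Young's inequality,
$\ip{\nabla F(x_k)}g\ge\frac78\|g\|^2-4e/\eta$. Smoothness and
Lemma~\ref{lem:inner}(iii) now yield
\[
\E F(y_{k+1})\le F(x_k)-\tfrac\eta2\ip{\nabla F(x_k)}g+\tfrac\eta8(\|g\|^2+v)
\le F(x_k)-\tfrac5{16}\eta\|g\|^2+2e+\tfrac18\eta v.
\]
For any $u$ determined by the past,
\[
\tfrac1\eta\E\big[\|x_k-u\|^2-\|y_{k+1}-u\|^2\big]
\ge\ip g{x_k-u}-\tfrac\eta4(\|g\|^2+v).
\]
Combine these two inequalities with \eqref{subg}. Since
$3e=3\delta+\eta\|g\|^2/16$, the terms in $\|g\|^2$ cancel, and
\[
\E F(y_{k+1})\le F(u)+\tfrac1\eta\E\big[\|x_k-u\|^2-\|y_{k+1}-u\|^2\big]
+3\delta+\eta v.
\]

Take $u=(1-1/\lambda_k)y_k+x^*/\lambda_k$, and let
$z_k=\lambda_kx_k-(\lambda_k-1)y_k$. The update rules give
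$\lambda_k(x_k-u)=z_k-x^*$ and $\lambda_k(y_{k+1}-u)=z_{k+1}-x^*$. They also give
$\lambda_k^2-\lambda_k=\lambda_{k-1}^2$, with $\lambda_0=0$. By convexity of $F$,
the quantity
\[
Q_k\triangleq\E\big[\lambda_{k-1}^2(F(y_k)-F(x^*))+\|z_k-x^*\|^2/\eta\big]
\]
therefore satisfies $Q_{k+1}\le Q_k+\lambda_k^2(3\delta+\eta v)$, with
$Q_1\le D^2/\eta$. Sum over $k=1,\dots,K-1$. The sequence $\lambda_k$ is
increasing and $\lambda_{K-1}\ge K/2$, so
\[
\E F(y_K)-F(x^*)\le\frac{4D^2}{\eta K^2}+K(3\delta+\eta v).
\]
The result follows because $F(x^*)\le f^*+\Delta$ by Lemma~\ref{lem:env}(iii).
\end{proof}
\end{document}
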